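\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}
\title[Quaternion matrices on diamond graphs]{Delocalization of quaternion random matrices on two-dimensional hierarchical graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random Hermitian block matrices with real, complex or quaternion entries on diamond hierarchical graphs. These graphs have dimension two, are recurrent and have unbounded degrees. The edges carry i.i.d.\ bounded matrices with nonzero hopping, and the vertices carry independent Cauchy matrices. Under a mild growth condition on the graph, the real and complex operators always have pure point spectrum, and so does the quaternion operator at large energies. In contrast, the quaternion operator has no eigenvalues in an interval where the conductance of one edge is large and concentrated. There its spectrum is purely absolutely continuous or purely singular continuous according as an explicit series attached to the graph converges or diverges, and its conductance at distance $L$ grows like $\frac16\log_2L$. This establishes, in a hierarchical model, the metallic and insulating phases predicted for the symplectic class in dimension two. The main tool is a set of estimates for one renormalization step which are uniform in the size of the matrices.
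\end{abstract}
\maketitle

\section{Introduction and main results}

Let $H$ be a large random Hermitian matrix over $\mathbb F=\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$, and put $\beta=\dim_{\mathbb R}\mathbb F$. For Wigner matrices the limiting spectral distribution does not depend on $\beta$: Yin, Bai and Hu \cite{YBH} proved that the semicircular law holds over $\mathbb H$ under the usual Lindeberg condition. Their key lemma says that the resolvent of a quaternion Hermitian matrix is self-dual, so that its diagonal $2\times2$ blocks are scalar. It is natural to ask whether this extra structure can ever change the behaviour of a random matrix at large scales.

Physics predicts that it does when the matrix lives on a two-dimensional graph. According to the scaling theory of \cite{AALR}, all states in dimension two are localized for $\beta=1$, and the same is expected for $\beta=2$. Hikami, Larkin and Nagaoka \cite{HLN} found that the first correction to Ohm's law changes sign for $\beta=4$. Quaternion matrices should therefore have a metallic phase, with logarithmically growing conductance, as well as an insulating one. See \cite{EM} for a review and \cite{SA} for numerical work on fractals.

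Delocalization has been proved on trees \cite{Kl} and for ultrametric ensembles with slowly decaying entries \cite{vSW}. Two recent preprints on the scalar Anderson model give absolutely continuous spectrum at weak disorder on $\mathbb Z^d$, $d\ge3$, and pure point spectrum on $\mathbb Z^2$ \cite{O1,O2}. The closest result for $\beta=4$ is due to Sadel and Schulz-Baldes \cite{SSB}. They obtain absolutely continuous spectrum for quasi-one-dimensional Dirac operators with an odd number of channels, where parity protects one channel at every disorder strength. The two-dimensional metal has a different origin, and it disappears at strong disorder. We prove that it exists on the diamond graphs, and we determine its spectral type.

We first fix notation. Quaternions are written as $2\times2$ complex matrices, as in \cite{YBH}. Put $\kappa=2$ if $\beta=4$ and $\kappa=1$ otherwise, and set
\[
\tr=\kappa^{-1}\Tr,\qquad \ep=2/\beta-1 .
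\]
The dual of a matrix is $X^\sharp=X^T$ for $\beta=1$, and $X^\sharp=JX^TJ^{-1}$ for $\beta=4$, where $J$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Let $O$ be Haar distributed on $U(\kappa d)$. A \emph{circular} matrix of order $d$ has the law of $O$ if $\beta=2$, and of $OO^\sharp$ otherwise. A Hermitian matrix $K$ over $\mathbb F$ is \emph{Cauchy} if $(K-i)(K+i)^{-1}$ is circular. Its Lebesgue density is proportional to $\det(1+K^2)^{-(\beta d+2-\beta)/(2\kappa)}$; see \cite{Br}.

The diamond graph $\D_0$ is one edge joining a left and a right \emph{terminal}. The graph $\D_{n+1}$ has two parallel branches between its terminals, each made of two copies of $\D_n$ in series. Thus $\D_n$ has $4^n$ edges, its terminals are at distance $2^n$, and the electrical resistance between them is $1$. In this sense it is two-dimensional.

An infinite diamond graph $\D_\infty$ is a union $\D_0\subset\D_1\subset\cdots$ in which $\D_n$ is one of the four copies in $\D_{n+1}$. In the step from $\D_n$ to $\D_{n+1}$, which we call step $n$, one terminal is \emph{closed} (it becomes an interior vertex), the other is kept, and a new terminal is added. We call $n\ge1$ a \emph{turning time} if the terminal added in step $n-1$ is kept in step $n$. We assume that there are infinitely many turning times $n_1<n_2<\cdots$, which means that all degrees are finite. Every increasing sequence can occur.

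Fix $N\ge1$ and attach a copy of $\mathbb F^N$ to each of the two ends of every edge. On the $\ell^2$ sum of these spaces define
\begin{equation}\label{H}
H=\bigoplus_{\text{edges }e}W_e+\bigoplus_{\text{vertices }v}K_v .
\end{equation}
Here $W_e$ acts on the two ends of $e$ and is a copy of a random Hermitian matrix $W=\left(\begin{smallmatrix}W_{--}&W_{-+}\\W_{+-}&W_{++}\end{smallmatrix}\right)$ of order $2N$ over $\mathbb F$. The matrix $K_v$ acts on the ends at $v$ and is Cauchy of order $N\deg v$. All these matrices are independent. This is a block version of Lloyd's model \cite{Ll}.

Let $H_n$ be the matrix \eqref{H} on $\D_n$, with $K_v$ omitted at the two terminals. Let $\Pi_-$ and $\Pi_+$ project on the ends at the left and right terminal, and let $\Pi=\Pi_-+\Pi_+$. The Landauer conductance at energy $E\in\mathbb R$ and its mean are
\[
g_n=4\tr(\Pi_-G\Pi_+G^*),\quad G=(H_n-E-i\Pi)^{-1},\qquad m_n=\Ex g_n .
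\]
Our weak disorder condition concerns a single edge. It requires that, for some $\lambda\ge1$,
\begin{equation}\label{weak}
m_0\ge m_*(\lambda),\qquad \|g_0-m_0\|_4\le\lambda\sqrt{m_0}.
\end{equation}
Here $\|\cdot\|_k$ is the $L^k(\Pb)$ norm, and $m_*(\lambda)$ is a constant, depending only on $\lambda$, which is chosen in Section 3.

\begin{theorem}\label{th1}
Suppose that $\|W\|$ is bounded by a constant and that $W_{-+}\ne0$ almost surely (a.s.).
\begin{itemize}
\item[(i)] Let $\beta=4$, and let $I$ be an interval on which \eqref{weak} holds. Then a.s.\ $H$ has no eigenvalue in $I$. Its spectrum in $I$ is a.s.\ purely absolutely continuous if $\sum_j1/n_j<\infty$, and a.s.\ purely singular continuous if $\sum_j1/n_j=\infty$.
\item[(ii)] Suppose that $n_{j+1}=o(2^{n_j})$. For $\beta=4$, the spectrum of $H$ outside some deterministic bounded interval is a.s.\ pure point. For $\beta=1,2$, the whole spectrum is a.s.\ pure point.
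\end{itemize}
\end{theorem}

The proof rests on the following description of the conductance. Let $n_*\le\infty$ be the first $n$ with $m_n\le10^{-5}$.

\begin{theorem}\label{th2}
Fix $E$ and let the law of $W$ be arbitrary.
\begin{itemize}
\item[(i)] For all $\beta$ and all $n\ge n_*$, we have $\Ex g_n^{1/3}\le\exp(-2^{n-n_*})$.
\item[(ii)] If $\beta=1,2$, then $n_*<\infty$.
\item[(iii)] Assume \eqref{weak}. If $\beta=4$, then
\[
m_n=m_0+\frac n6+O(\log(n+2)),\qquad \sup_n\|g_n-m_n\|_4<\infty .
\]
If $\beta=1$, then $n_*=3m_0+O(\log m_0)$. If $\beta=2$, then $n_*\ge cm_0^2$. The constant $c>0$ and the implied constants depend only on $\lambda$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem1}
For $W=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ we have $g_0=4N/(4+E^4)$, so \eqref{weak} holds on any given bounded interval when $N$ is large. The same is true when $W$ is a quaternion Wigner matrix of order $2N$ satisfying the assumptions of \cite{YBH}, which are recalled in Lemma \ref{A:sc}.
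\end{remark}

\begin{remark}\label{rem2}
Every $\D_\infty$ is recurrent for simple random walk, and in Theorem \ref{th1} the spectrum of $H$ is a.s.\ all of $\mathbb R$. Taking $n_j=j^2$ and $W$ as in the first example, we obtain a recurrent graph on which the quaternion operator has absolutely continuous spectrum, while the real and complex operators have pure point spectrum.
\end{remark}

The hierarchical structure and the Cauchy law are both used in an essential way. We prove nothing about $\mathbb Z^2$, or about the energies between the two regimes of the quaternion model.

Section 2 contains the estimates for one renormalization step. Theorems \ref{th2} and \ref{th1} are proved in Sections 3 and 4, together with the two remarks. The results we quote are listed in Section 5.

\section{The main tool}

We use an exact form of the renormalization of scattering matrices proposed by Shapiro \cite{Sh}. One step is a chaotic cavity with non-ideal leads, in the sense of \cite{Br}. In the metal, step $n$ involves about $2^n$ channels with total transparency of order $n$. All errors must therefore be independent of the number of channels.

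\subsection{Closing a vertex}
Let the columns of $L$ be the terminal coordinates of $\D_n$, possibly with one further $\mathbb F$-coordinate $x$, called the \emph{probe}. The probe may repeat a terminal coordinate. Put
\[
G=(H_n-E-iLL^*)^{-1},\qquad S=1+2iL^*GL .
\]
The inverse exists a.s. Indeed, a null vector vanishes at the terminals, and the determinant of the interior block of $H_n-E$ is a nonzero polynomial in the entries of the $K_v$. The scattering matrix $S$ is unitary because $G-G^*=2iGLL^*G^*$. For $\beta\ne2$ it is self-dual, since inversion preserves self-duality; compare \cite[Lemma 2.5]{YBH}. Without a probe, $g_n=\tr\mathcal T$ for $\mathcal T=S_{-+}S_{-+}^*$, and we set $s_n=\tr(\mathcal T-\mathcal T^2)$.

Let $G$ be any such resolvent, let $\Pi_v$ project on the ends at an interior vertex $v$, and let $\widetilde G$ be the resolvent with $K_v$ replaced by $-i$. Put $V=(K_v-i)(K_v+i)^{-1}$ and $\widetilde S_{vv}=1+2i\Pi_v\widetilde G\Pi_v$. Since $(K_v+i)^{-1}=(1-V)/2i$, the resolvent identity gives
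\begin{equation}\label{close}
\begin{split}
G&=\widetilde G+2i\widetilde G\Pi_v(V-\widetilde S_{vv})^{-1}\Pi_v\widetilde G,\\
\Pi_vG&=(V-1)(V-\widetilde S_{vv})^{-1}\Pi_v\widetilde G .
\end{split}
\end{equation}

Now join two copies of $\D_n$ in series at $v$. Call them L and R, and allow L to carry a probe. Let $\widetilde S$ be the direct sum of their scattering matrices, with blocks indexed by $v$ and by the remaining, outer, coordinates $o$. By Lemma \ref{A:svd}, $\widetilde S_{vv}=-OrO'$, where $0\le r\le1$ is real diagonal over $\mathbb F$, the unitary matrices $O,O'$ respect the splitting into L and R, and $O'=O^\sharp$ if $\beta\ne2$. Put
\[
\Gamma=1-r^2,\qquad t=\Gamma^{1/2}.
\]
Unitarity gives $\widetilde S_{ov}=Y_1tO'$ and $\widetilde S_{vo}=OtY_2^*$, with isometries $Y_1,Y_2$ which respect the splitting. Given the two copies, $U^*=O^*VO'^*$ is circular, of order $d=2^{n+1}N$. By \eqref{close}, the joined system has scattering matrix
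\begin{equation}\label{glue}
S=\widetilde S_{oo}+Y_1FY_2^*,\qquad F=t(U^*+r)^{-1}t .
\end{equation}
For a parallel connection, scattering matrices form a direct sum.

Let $P$ and $Q$ project on the L and R coordinates at $v$, and write $\gamma_C=\tr(C\Gamma)$. Set
\begin{gather*}
\gamma_L=\gamma_P,\quad\gamma_R=\gamma_Q,\quad\gamma=\gamma_L+\gamma_R,\quad p=\gamma_L/\gamma,\quad q=\gamma_R/\gamma,\quad h=\gamma pq,\\
s_L=\gamma_{r^2P},\quad s_R=\gamma_{r^2Q},\quad \hat g=\tr(PFQF^*),\quad \hat s=\hat g-\tr\big((PFQF^*)^2\big).
\end{gather*}
Without a probe, $(\gamma_L,s_L)$ and $(\gamma_R,s_R)$ are independent copies of $(g_n,s_n)$, and
\begin{equation}\label{rec}
(g_{n+1},s_{n+1})\text{ is the sum of two independent copies of }(\hat g,\hat s).
\end{equation}
A probe changes $\widetilde S_{vv}$ by a matrix of rank at most $2$, so it changes $\gamma_L$ by $O(1)$. The number $h$ is the value of $\hat g$ given by Ohm's law. If $\gamma=0$, then $F=0$ and we put $h=0$.

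In the rest of this section $r$ is deterministic, $\gamma>0$, and constants do not depend on $d$ or $r$. From $U^*U=1$ we get
\begin{equation}\label{ward}
FF^*=\Gamma-Fr-rF^*,\qquad F^*F=\Gamma-rF-F^*r .
\end{equation}
Hence $r+F$ is unitary and $\|F\|\le2$. The law of $U$ is invariant under multiplication by a phase, so $U^*+r$ is a.s.\ invertible. By bounded convergence we may assume $\Gamma>0$ when proving estimates. Then $F$ is a power series in $U$ with no constant term, so
\begin{equation}\label{hol}
\text{every nonempty product of entries of $F$ has mean zero.}
\end{equation}

\subsection{The correction to Ohm's law}
The main terms in the next lemma are known in physics as expansions for many channels; see \cite{IWZ,BB} for \eqref{mean} and \cite{NB} for the circuit theory behind \eqref{noise}. We need them with uniform errors.

\begin{lemma}\label{main}
We have $\|\hat g-h\|_4\le C$, and
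\begin{align}
\Ex\hat g&=h-\ep\,\frac{h-q^2s_L-p^2s_R}{\gamma}+O\big(\min(1,\gamma^{-1})\big),\label{mean}\\
\Ex\hat s&=pqh+q^4s_L+p^4s_R+O(1).\label{noise}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1: Integration by parts.} Throughout, factors and terms containing $\sharp$ are omitted for $\beta=2$. For anti-Hermitian $Y$, let $\delta_Y$ be the derivative along the measure-preserving flow $U\mapsto e^{utYt}U(e^{utYt})^\sharp$, $u\in\mathbb R$. Extend $\delta_Y$ complex linearly in $Y$. Put $A=\Gamma-Fr$ and $B=\Gamma-rF$. Differentiating $tF^{-1}t=U^*+r$ gives
\[
\delta_YF=AYF+FY^\sharp B,\qquad \delta_YF^*=-F^*YA^*-B^*Y^\sharp F^* .
\]
For a matrix function $M$ of $U$, put $\dv M=\kappa^{-2}\sum_{a,b}\delta_{\mathsf E_{ab}}M_{ab}$, where the $\mathsf E_{ab}$ are the complex matrix units. For every smooth scalar function $f$,
\begin{equation}\label{ibp}
\Ex[f\dv M]+\kappa^{-2}\Ex[\delta_Mf]=0 .
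\end{equation}
One checks that $\sum_{a,b}(X\mathsf E_{ab}Z)_{ab}=\kappa^2\tr X\tr Z$ and $\sum_{a,b}(X\mathsf E_{ab}^\sharp Z)_{ab}=\kappa^2\ep\tr(X^\sharp Z)$. The negative sign of $\ep$ for $\beta=4$ comes from $J^T=-J$. So if $M$ is a word in $F$, $F^*$ and constant matrices, then
\begin{equation}\label{div}
\begin{split}
\dv M={}&\sum_{M=M_1FM_2}\big[\tr(M_1A)\tr(FM_2)+\ep\tr((M_1F)^\sharp BM_2)\big]\\
&-\sum_{M=M_1F^*M_2}\big[\tr(M_1F^*)\tr(A^*M_2)+\ep\tr((M_1B^*)^\sharp F^*M_2)\big].
\end{split}
\end{equation}
Put $\rho=\tr FF^*$ and $\alpha=\tr A^*=\gamma-\tr(rF^*)$. By \eqref{ward} and \eqref{hol},
\begin{equation}\label{coer}
\Re\alpha=(\gamma+\rho)/2,\qquad \Ex\rho=\gamma .
\end{equation}
Also $A=(r+F)F^*$ and $B=F^*(r+F)$, and $B=A^\sharp$ if $\beta\neq2$. By the Cauchy--Schwarz inequality, the trace of a product of bounded matrices is $O(\rho)$ whenever two factors are among $F,A,B$ and their adjoints. This covers all the $\ep$-terms in \eqref{div}.

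\textbf{Step 2: Fluctuations.} Below, $C_1,C_2,C_3$ are constant matrices of norm at most $1$. Let $\Ex'$ refer to the probability measure $\Pb'=\gamma^{-1}\Re\alpha\cdot\Pb$. Note that $\Pb\le2\Pb'$.

Let $z=\tr(C_1F)$ and $M=C_1^*F^*$. Then $\dv M=-\bar z\alpha+O(\rho)$, while $\delta_Mz$ and $\delta_M\bar z$ are $O(\rho)$. The real part of \eqref{ibp} with $f=z|z|^{2k-2}$ gives
\[
\Ex'|z|^{2k}\le C_k\Ex'\big(|z|^{2k-1}+|z|^{2k-2}\big).
\]
So each moment of $z$ is bounded by a constant, under $\Pb'$ and under $\Pb$. We write $\Xi$ for any sum of $1$ and boundedly many such variables $|z|$.

Next let $C_1,C_2$ be Hermitian, $M=C_1FC_2F^*$ and $y=\tr M-\gamma_{C_1}\gamma_{C_2}/\gamma$, which is real. We have $\tr(C_1A)=\gamma_{C_1}+O(\Xi)$. The trace $\tr(FC_2F^*)$ is $O(\rho)$, and by \eqref{ward} it equals $\gamma_{C_2}+O(\Xi)$. Therefore
\[
\dv M=\tr(C_1A)\tr(FC_2F^*)-\alpha\tr M+O(\rho)=-\alpha y+O\big((\gamma+\rho)\Xi\big).
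\]
Since $\delta_My=O(\rho)$, the choice $f=y^{2k-1}$ gives $\Ex'y^{2k}\le C_k\Ex'(\Xi|y|^{2k-1}+y^{2k-2})$. By H\"older's inequality,
\begin{equation}\label{quad}
\big\|\tr(C_1FC_2F^*)-\gamma_{C_1}\gamma_{C_2}/\gamma\big\|_{2k}=O_k(1).
\end{equation}
This proves the first claim, and also the other two when $\gamma\le1$. From now on $\gamma\ge1$, so that $\|\rho\|_2=O(\gamma)$. In the mean of a product of two traces, where one is a constant plus $O(1)$ in $L^2$ and the other is $O(\rho)$, we may then replace the first by that constant at a cost $O(\gamma)$.

\textbf{Step 3: The conductance.} Let $C_1,C_2,C_3$ be real diagonal and $M=C_1F^*C_2FC_3F^*$. Then
\[
\dv M=\tr(C_1F^*C_2A)\tr(FC_3F^*)-\alpha\tr M+O(\Xi\rho).
\]
From $\Ex\dv M=0$, \eqref{hol} and \eqref{quad} we obtain
\begin{equation}\label{cubic}
\Ex\tr(C_1F^*C_2FC_3F^*)=-\gamma_{rC_1}\gamma_{C_2}\gamma_{C_3}/\gamma^2+O(1).
\end{equation}
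For $M=PFQF^*$ we keep the $\ep$-terms. Since $PBQ=-rPFQ$,
\begin{align*}
\Ex[\alpha\hat g]={}&\Ex[\tr(PA)\tr(FQF^*)]\\
&-\ep\,\Ex\big[\tr(FrPFQF^*)+\tr(\Gamma QFPF^*)-\tr(rF^*QFPF^*)\big].
\end{align*}
By Step 2 and \eqref{hol}, the left side is $\gamma\Ex\hat g+O(1)$, and the first term on the right is $\gamma_L\gamma_R+O(1)$. The first trace in the bracket is the conjugate of $\tr(rPF^*FQF^*)$. By \eqref{quad} and \eqref{cubic}, up to $O(1)$ the bracket has mean
\[
-qs_L+(h-ps_R)+pq(s_L+s_R)=h-q^2s_L-p^2s_R .
\]
This proves \eqref{mean}.

\textbf{Step 4: The second moment.} For $M=(PFQF^*)^2$, the identity $\Ex\dv M=0$ becomes $\Ex\tr M=pI_1-pqI_2+qI_3+O(1)$, where
\begin{align*}
I_1&=\Ex\tr(F^*F\,QF^*PFQ)=h-ps_R+2pqs_R+O(1),\\
I_2&=\Ex\tr(A^*PFQF^*)=h-qs_L+pq(s_L+s_R)+O(1),\\
I_3&=\Ex\tr(PFQF^*PA)=h-qs_L+pqs_L+O(1).
\end{align*}
These values follow from \eqref{quad} and \eqref{cubic} after inserting \eqref{ward} in $I_1$, and the definition of $A$ in $I_2$ and $I_3$. Hence $\Ex\tr M=(1-pq)h-q^4s_L-p^4s_R+O(1)$, which gives \eqref{noise}.
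\end{proof}

We also need estimates for individual vectors. For $\beta=4$ write $\tilde y=J\bar y$, and call $y$ \emph{admissible} if $y^*\Gamma y\le1$.

\begin{lemma}\label{iso}
Let $\beta=4$ and let $\gamma$ exceed a suitable constant. For admissible $y,y'$, put $z=y'^*Fy$. Then
\begin{gather}
\|z\|_8\le C\gamma^{-1/2},\qquad \big\|\,\|QFy\|^2-q\,y^*\Gamma y\,\big\|_4\le C\gamma^{-1/2},\label{iso1}\\
2\gamma\,\Ex|z|^2=(y^*\Gamma y)(y'^*\Gamma y')-|y'^*\Gamma\tilde y|^2+O(\gamma^{-1/2}).\label{iso2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Theta$ be the supremum of $\|z\|_8$ over admissible pairs. It is finite because $\Gamma>0$. Write $\zeta$ for any sum of boundedly many such $|z|$. If $y$ is admissible, so are $ry$ and $\tilde y$. By \eqref{ward}, the matrix elements of $A,B,FF^*,F^*F$ between admissible vectors equal those of $\Gamma$ up to $O(\zeta)$. Consequently $\|Fy\|^2$, $\|F^*y\|^2$, $\|By\|^2$ and $\|A^*y\|^2$ are $O(1+\zeta)$.

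Take $M=y'y^*F^*$, so that $M^\sharp=F^*\tilde y\tilde y'^*$. Then $2\dv M=-\bar z\alpha+O(1+\zeta)$ and $\delta_M\bar z=O(\zeta+\zeta^2)$, while
\begin{align*}
\delta_Mz&=(y'^*Ay')(y^*F^*Fy)+(y'^*FF^*\tilde y)(\tilde y'^*By)\\
&=(y^*\Gamma y)(y'^*\Gamma y')-|y'^*\Gamma\tilde y|^2+O(\zeta+\zeta^2).
\end{align*}
With $f=z|z|^6$, \eqref{ibp} and \eqref{coer} give $\gamma\Theta^8\le C\Theta^6(1+\Theta)^2$. So $\Theta\le C\gamma^{-1/2}$ for large $\gamma$. The choice $f=z$ now gives \eqref{iso2}.

Finally take $M=QFyy^*F^*$ and $u=\|QFy\|^2-q\,y^*\Gamma y$. Then
\begin{align*}
2\dv M&=\tr(QA)\|Fy\|^2-\alpha\|QFy\|^2+O(1+\zeta)\\
&=-\alpha u+O\big(\gamma\zeta+\Xi(1+\zeta)\big),
\end{align*}
and $\delta_Mu=O((1+\zeta)^2)$. With $f=u^3$ we get $\gamma\|u\|_4^4\le C\gamma^{1/2}\|u\|_4^3+C\|u\|_4^2$. This completes \eqref{iso1}.
\end{proof}

\subsection{An exact inequality over $\mathbb R$ and $\mathbb C$}
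The integral in the next proof is that of Verbaarschot, Weidenm\"uller and Zirnbauer \cite{VWZ}, or its unitary analogue. They derived it by supersymmetry. We verify it through a system of differential equations of the type studied by Muirhead \cite{Mu}.

\begin{lemma}\label{ohm}
If $\beta=1,2$, then $\Ex\hat g\le h$.
\end{lemma}

\begin{proof}
Put $\pi_{ab}=\Ex|F_{ab}|^2$. By \eqref{ward}, row $a$ and column $a$ of $\pi$ both sum to $\Gamma_a$. Let $f_a=q$ on L and $f_a=-p$ on R. Then
\[
\Ex\hat g=\frac12\sum_{a,b}\pi_{ab}(f_a-f_b)^2=h-\sum_{a,b}\pi_{ab}f_af_b .
\]
So it suffices to show that $\pi$ is positive semidefinite. Write $\theta=\beta/2$, $R_a=r_a^2$ and $\partial_a=\partial/\partial R_a$. By continuity we may take the $R_a$ distinct and in $(0,1)$.

\textbf{Step 1: A differential system.} For $\|X\|<1$, with $X$ symmetric if $\beta=1$, consider $\Ex|\Tr\log(1+XU)|^2$. By Lemma \ref{A:svd}, this is a symmetric function $\varphi$ of the eigenvalues of $XX^*$. At $X=r$ it is a convergent power series, even in each $r_a$, so $\varphi$ is analytic for $|R_a|<1$.

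Put $X=r+u\mathsf E_{ba}$, with $\mathsf E_{ba}$ replaced by $(\mathsf E_{ab}+\mathsf E_{ba})/2$ if $\beta=1$, and apply $\partial_u\partial_{\bar u}$ at $u=0$. Direct differentiation gives $\Ex|((U^*+r)^{-1})_{ab}|^2$. Comparing this with second order perturbation theory for the eigenvalues of $XX^*$, we find
\begin{equation}\label{levi}
\pi_{aa}=\Gamma_a^2\partial_a(R_a\partial_a\varphi),\qquad
\pi_{ab}=\theta\Gamma_a\Gamma_b\frac{R_a\partial_a\varphi-R_b\partial_b\varphi}{R_a-R_b}\quad(a\ne b).
\end{equation}
Therefore $\mathcal L_a\varphi=1$ for all $a$, where
\[
\mathcal L_a=\Gamma_a\partial_aR_a\partial_a+\theta\sum_{b\ne a}\Gamma_b\frac{R_a\partial_a-R_b\partial_b}{R_a-R_b}.
\]

\textbf{Step 2: Uniqueness.} Two symmetric analytic solutions differ by a constant. Otherwise, let $\psi$ be the nonconstant homogeneous part of lowest degree of their difference. It is annihilated by each $\mathcal L_a$ with all factors $\Gamma_b$ replaced by $1$. Let $j$ be the least number of variables in a monomial of $\psi$, and set $R_b=0$ for $b>j$. Then $\psi=R_j^l\psi_0+O(R_j^{l+1})$, where $l\ge1$ and $\psi_0$ is a nonzero polynomial in $R_1,\dots,R_{j-1}$. In the equation with $a=j$, the coefficient of $R_j^{l-1}$ is $(l^2+\theta(d-j)l)\psi_0$. This is a contradiction.

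\textbf{Step 3: An integral solution.} Let $(k_i)=(1,-1)$ for $\beta=2$, and $(k_i)=(\frac12,\frac12,-1)$ for $\beta=1$. Thus $\sum k_i=0$ and $\theta-k_i^2=(1-\theta)k_i$. Let $\xi_i$ range over $(0,\infty)$ if $k_i>0$, and over $(-1,0)$ if $k_i<0$. Define
\begin{gather*}
\mu=\prod_{i<j}|\xi_i-\xi_j|^{2k_ik_j/\theta}\prod_i|\xi_i(1+\xi_i)|^{k_i(1-1/\theta)},\qquad Z=\prod_{a,i}(1+\Gamma_a\xi_i)^{-k_i},\\
\ell_a=\sum_i\frac{k_i\xi_i}{1+\Gamma_a\xi_i},\qquad
\chi_{ab}=\sum_i\frac{k_i\xi_i(1+\xi_i)}{(1+\Gamma_a\xi_i)(1+\Gamma_b\xi_i)} .
\end{gather*}
The weight $\mu$ is integrable away from the origin. At the origin it is asymptotic to a homogeneous function $\mu_0$, whose degree is minus the number of variables and whose integral $c_0$ over the unit sphere in our region is finite and positive. Since $Z-Z|_{R=0}=O(\min(1,|\xi|))$, the function $\varphi_1=\int\mu\,(Z-Z|_{R=0})\,d\xi$ is symmetric and analytic for $|R_a|<1$. We have $\partial_aZ=Z\ell_a$ and
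\begin{equation}\label{dZ}
\partial_a(R_a\partial_aZ)=Z(R_a\ell_a^2+\chi_{aa}),\qquad \frac{R_a\partial_aZ-R_b\partial_bZ}{R_a-R_b}=Z\chi_{ab}.
\end{equation}
Fix $a$, and put $u_i=(1+\Gamma_a\xi_i)^{-1}$ and $v_i=\xi_i(1+\xi_i)u_i$. Then
\begin{gather*}
\Gamma_a\frac{v_i-v_j}{\xi_i-\xi_j}=1-R_au_iu_j,\qquad \Gamma_a(1+2\xi_i)u_i=2-(1+R_a)u_i,\\
\Gamma_a\ell_a=-\sum k_iu_i,\qquad \Gamma_a^2\chi_{aa}=\sum k_i\big(R_au_i^2-(1+R_a)u_i\big),
\end{gather*}
where the first quotient is $dv_i/d\xi_i$ for $i=j$. With the two relations for the $k_i$, these identities give
\[
\theta\mu^{-1}\nabla\cdot(\mu v)=-\Gamma_aR_a\ell_a^2-(1-\theta)\Gamma_a\chi_{aa}.
\]
Also $v\cdot\nabla Z=-Z\sum_b\Gamma_b\chi_{ab}$. Hence $\mu\,\mathcal L_aZ=-\theta\nabla\cdot(\mu Zv)$.

We integrate this identity. The normal component of $\mu Zv$ vanishes on the faces $\xi_i=0$ and $\xi_i=-1$. The flux at distance $\delta^{-1}$ from the origin is $O(\delta)$. For $\beta=1$, the weight is locally Lipschitz across $\xi_1=\xi_2$, and away from the origin the flux through a tube of radius $\delta$ around $\xi_1=\xi_3=0$ or $\xi_2=\xi_3=0$ is $O(\delta^{1/2})$. At the origin $Zv\sim\xi$, and the outward flux tends to $-c_0$. Thus $\mathcal L_a\varphi_1=\theta c_0$.

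By Step 2, $\varphi-\varphi_1/(\theta c_0)$ is constant. Now \eqref{levi} and \eqref{dZ} give
\[
\pi_{ab}=\frac{\Gamma_a\Gamma_b}{\theta c_0}\int\mu Z\Big[\theta\chi_{ab}+\mathbf 1_{a=b}\big(R_a\ell_a^2+(1-\theta)\chi_{aa}\big)\Big]d\xi .
\]
The matrix $\chi$ is positive semidefinite because $k_i\xi_i(1+\xi_i)\ge0$. Since $\theta\le1$, so is $\pi$.
\end{proof}

\subsection{Small conductances}
\begin{lemma}\label{small}
We have $\Ex\hat g^{1/3}\le6(\gamma_L\gamma_R)^{1/3}$. If $\gamma_L,\gamma_R\le M$, then $\Pb(\hat g\le\delta)\ge c(M,\delta)>0$ for every $\delta>0$. If $\gamma_R>0$, $y=Py$ and $ty\ne0$, then $QFy\ne0$ a.s.
\end{lemma}

\begin{proof}
Write $U^*=(1+iK)(1-iK)^{-1}$ with $K$ Cauchy, and let $\Lambda=t(1+r)^{-1}\le t$. A direct computation gives $r+F=2(1+i\Lambda K\Lambda)^{-1}-1$. Taking the commutator with $P$, we get $\hat g\le4\sum_{a\in\mathrm L,b\in\mathrm R}\Gamma_a\Gamma_b|K_{ab}|^2$, where $K_{ab}\in\mathbb F$. Put $X_d=d^{-2}\tr K^2$. By permutation invariance,
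\begin{equation}\label{cond}
\Ex[\hat g\mid X_d]\le8\gamma_L\gamma_RX_d .
\end{equation}
Each of the $d$ unordered eigenvalues of $K$ is standard Cauchy. Separating those of modulus at most $d$ from the others gives $\Ex X_d^{1/3}\le(2/\pi)^{1/3}+6/\pi<3$. This proves the first claim.

By \eqref{cond} and Markov's inequality, the second claim follows if $\inf_d\Pb(X_d<\eta)>0$ for every $\eta>0$. Each of these probabilities is positive, so only large $d$ matter. We have $X_d\le\sum x_j^{-2}$, where the $x_j$ are the rescaled eigenangles of Lemma \ref{A:sine}. They have intensity one, so this sum converges in law to the corresponding sum for $\mathrm{Sine}_\beta$. With probability at least $1/3$, the limit process has at most $12l$ points in $[-2l,2l]$ and the other points contribute at most $3/l$. By Lemma \ref{A:sine}, the inner points then all lie in $[l,2l]$ with positive conditional probability. In that case the sum is at most $15/l$, and $l$ is arbitrary.

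Finally, $QFy$ is rational in the entries of $K$, so it is a.s.\ nonzero unless it vanishes identically. In that case its term $QtUty$ of degree one in $U$ would vanish for all $U$. This is impossible, since the block $QUP$ can be any unitary matrix.
\end{proof}

\section{Proof of Theorem \ref{th2}}

\subsection{The insulating regime}
Put $a_n=\Ex g_n^{1/3}$. By \eqref{rec} and Lemma \ref{small}, $12a_{n+1}\le(12a_n)^2$. Since $12a_{n_*}\le12\cdot10^{-5/3}<e^{-1}$, part (i) follows.

Let $g,g'$ be independent copies of $g_n$. Their series conductance is
\begin{equation}\label{harm}
h=\frac{g+g'}4-\Delta,\qquad \Delta=\frac{(g-g')^2}{4(g+g')}.
\end{equation}
For $\beta=1,2$, Lemma \ref{ohm} gives $m_{n+1}\le m_n-2\Ex\Delta$, so $m_n$ is nonincreasing. Let $\delta=10^{-5}$ and suppose that $m_{n-1}\le M$ and $m_n>\delta$. With probability at least $1/16$, all four copies of $\D_{n-1}$ in $\D_n$ have conductance at most $2M$. Lemma \ref{small} then gives $\Pb(g_n\le\delta/4)\ge c(M)$. Since $\Delta\ge0$ and $4\Delta\ge g-3g'$,
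\[
4\Ex\Delta\ge\Ex\big[(g-3g')\mathbf 1_{g'\le\delta/4}\big]\ge c(M)\delta/4 .
\]
Hence, once $m_n\le M$, the time $n_*$ is reached within a number of steps depending only on $M$. This proves (ii).

\subsection{The regime of large conductance}
Constants may now depend on $\lambda$. Put $\nu_n=\|g_n-m_n\|_4$ and $\sigma_n=\Ex s_n/m_n\in[0,1]$. Let $\bar m$ be a large constant. We consider the times $n$ for which $m_0,\dots,m_n\ge\bar m$.

\textbf{Step 1: Fluctuations contract.} Suppose that $\nu_n\le\lambda\sqrt{m_n}$, and write $m=m_n$, $g=m+u$, $g'=m+u'$. Either $g+g'\ge m$, or $|u|+|u'|\ge m$. In both cases
\begin{equation}\label{dev}
\Delta\le\frac{(|u|+|u'|)^2}{4m},\qquad \Big|p-\frac12\Big|\le\frac{|u|+|u'|}{2m}.
\end{equation}
Thus $\|\Delta\|_2\le\nu_n^2/m\le\lambda^2$. By \eqref{harm} and Lemma \ref{main}, $|m_{n+1}-m_n|\le C$, and the variable $X=\hat g-\Ex\hat g$ satisfies $\|X\|_2\le8^{-1/2}\nu_n+C$. Since $h$ is increasing in $g$ and $g'$, we also have $|h-m/2|\le\max(|u|,|u'|)/2$. Hence $\|X\|_4\le8^{-1/4}\nu_n+C$. By \eqref{rec},
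\[
\nu_{n+1}^4=2\Ex X^4+6(\Ex X^2)^2\le\tfrac{11}{32}(\nu_n+C)^4 .
\]
So $\nu_{n+1}\le\frac45\nu_n+C$, which is at most $\lambda\sqrt{m_{n+1}}$ if $\bar m$ is large. By induction, $\nu_n\le(4/5)^n\lambda\sqrt{m_0}+C$. Since $m_0\le m_n+Cn$, it follows that
\[
(1+\nu_n^2)/m_n\le C\eta_n,\qquad \eta_n:=(4/5)^n+1/m_n .
\]

\textbf{Step 2: The drift.} We average \eqref{mean} and \eqref{noise} over the two copies. We use \eqref{harm}, \eqref{dev}, and the bounds
\begin{gather*}
|s_L/\gamma-s_L/2m|\le|1-\gamma/2m|,\qquad \gamma|p-\tfrac12|=\tfrac12|u-u'|,\\
\Ex\min(1,\gamma^{-1})\le m^{-1}+\Pb(\gamma<m)\le C\eta_n .
\end{gather*}
The result is
\[
m_{n+1}=m_n-\frac\ep2(1-\sigma_n)+O(\eta_n),\qquad \sigma_{n+1}=\frac{1+\sigma_n}4+O(\eta_n).
\]
For $k\le n$ we have $m_n\le m_k(1+C(n-k))$, so $\sum_{k\le n}4^{k-n}\eta_k\le C\eta_n$. Therefore $\sigma_n=\frac13+O(\eta_n)$, and
\begin{equation}\label{drift}
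m_{n+1}-m_n=-\frac\ep3+O(\eta_n).
\end{equation}

\textbf{Step 3: Conclusion.} Increase $\bar m$ so that the term $1/m_n$ contributes at most $1/12$ to the error in \eqref{drift}. Then choose $m_*(\lambda)$ sufficiently large compared with $\bar m$.

For $\beta=4$ the drift is $1/6$, and $m_n\ge m_0-C+n/12$. So $m_n$ never falls below $\bar m$, and summing \eqref{drift} proves the claim. For $\beta=1$ the drift is $-1/3$, and the errors sum to $O(\log m_0)$. So $m_n$ first falls below $\bar m$ at time $3m_0+O(\log m_0)$, and by Section 3.1 the time $n_*$ comes $O(1)$ steps later. For $\beta=2$ we have $m_0-m_n\le C+Cn/m_0$ until $m_n$ falls below $m_0/2$, so $n_*\ge cm_0^2$. This completes the proof of Theorem \ref{th2}. \qed

\subsection{Proof of Remark \ref{rem1}}
The first example is a direct calculation. For a Wigner matrix let $z=E+i$, $G=(W-z)^{-1}$ and $G'=(W_{--}\oplus W_{++}-z)^{-1}$. The resolvent identity gives $|\tr G-\tr G'|^2\le g_0\tr(W_{-+}W_{+-})$, and the last trace has mean $N/2$.

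By Lemma \ref{A:sc}, $(2N)^{-1}\Ex\tr G$ and $(2N)^{-1}\Ex\tr G'$ converge, locally uniformly in $E$, to roots of $s^2+zs+1$ and of $s^2/2+zs+1$. These polynomials have no common root. By the Cauchy--Schwarz inequality, $m_0\ge cN$ on a bounded interval for large $N$.

Changing one row and column of $W$ changes $G$ by a matrix of rank at most $4$ and norm at most $2$, hence changes $g_0$ by $O(1)$. The bounded differences inequality gives $\|g_0-m_0\|_4\le C\sqrt N$, and \eqref{weak} follows. \qed

\section{Proof of Theorem \ref{th1}}

The operator $H$ is self-adjoint on the maximal domain of $\bigoplus K_v$, because $W$ is bounded. It suffices to find the type of the spectral measure $\mu_x$ of each $\mathbb F$-coordinate $x$. The copies of the finite diamond graphs which contain $x$ agree with $\D_n$ for large $n$. After changing finitely many turning times, we may therefore assume that $x$ belongs to $\D_0$.

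\subsection{Reduction to a martingale}
Let $\Pi_x$ project on $x$, and let $e$ be a unit vector in its range. By self-duality, the $x$-block of $(H-z)^{-1}$ is a scalar $s(z)$, also for $\beta=4$. Adding $k\Pi_x$ to $H$ therefore changes $s$ into $s/(1+ks)$. The diagonal entry of $K_v$ at $x$ has a conditional density given all other entries. By Lemma \ref{A:SW} and Fubini's theorem, it is enough to find, for a.e.\ fixed $E$, the almost sure type of $E$ for $\mu_x$.

Put $G^x(z)=(H-z-i\Pi_x)^{-1}$. Then $G^xe=(1-is)^{-1}(H-z)^{-1}e$, and
\[
w(z):=1+2i\,e^*G^x(z)e=\frac{1+is(z)}{1-is(z)}
\]
lies in the unit disc. Define $G^x_n$ and $w_n$ in the same way from $H_n-i\Pi$. Thus $w_n(E)$ is the scalar reflection block of a probe at $x$.

For $\Im z>0$, the matrix $\widetilde S_{vv}$ in \eqref{close} is a strict contraction. Averaging over the phase of $V$ shows that the mean of a resolvent over $K_v$ is obtained by replacing $K_v$ with $-i$. Doing this at both terminals decouples $\D_n$ from the rest of the graph. Hence
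\begin{equation}\label{mart}
w_n(z)=\Ex[w(z)\mid\mathcal F_n],
\end{equation}
where $\mathcal F_n$ is generated by the matrices which occur in $H_n$. By Fatou's theorem, bounded convergence and martingale convergence, $w_n(E)\to w(E+i0)$ a.s., for a.e.\ $E$.

Write $w_n=w_n(E)$. The total flux from the probe into the terminals is
\[
T_n=1-|w_n|^2=4\|\Pi G_n^x(E)e\|^2 .
\]
For a.e.\ $E$, the entrywise limit $\psi=G^x(E+i0)e$ exists a.s., and it solves $(H-E)\psi=\frac12(1+w)e$ with $w=w(E+i0)\ne-1$. If $E$ is of type (p), then $\psi\in\ell^2$ by Fatou's lemma. If $\psi\in\ell^2$, then $\psi$ is in the domain of $H$, and so $\|(H-E-i\eta)^{-1}e\|$ is bounded in $\eta$. Therefore
\begin{equation}\label{types}
E\text{ is of type (a)}\iff\lim T_n>0,\qquad E\text{ is of type (p)}\iff\psi\in\ell^2 .
\end{equation}
In each step we apply \eqref{glue} with $\D_n$ as the copy L. The parallel branch added in that step receives no flux from the probe.

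\subsection{Proof of part (i)}
Fix $E\in I$. Since $W_{-+}\ne0$, we have $g_0>0$, and clearly $T_0>0$. The last claim of Lemma \ref{small} shows by induction that $g_n>0$ and $T_n>0$ a.s. Indeed, either no flux enters the terminal being closed, and then $T_{n+1}=T_n$, or some flux a.s.\ reaches the new terminal.

\textbf{Step 1: One step of the martingale.} Let $v$ be the terminal closed in step $n$, and let $\mathcal G_n$ be generated by all matrices in $H_{n+1}$ except $K_v$. Let $\Omega_n\in\mathcal G_n$ be the event that $\gamma_L$ and $\gamma_R$ in this step are within $n^{3/4}$ of $n/6$. By Theorem \ref{th2}(iii) and the Borel--Cantelli lemma, a.s.\ $\Omega_n$ occurs for all large $n$. We only consider $n$ so large that Lemma \ref{iso} applies on $\Omega_n$.

Define the $2\times2$ matrix $\Phi_n=T_n^{-1}\widetilde S_{vx}^*\widetilde S_{vx}$, which records the share of the flux that enters $v$. By unitarity $0\le\Phi_n\le1$, and the share of the other terminal is $1-\Phi_n$. By \eqref{glue},
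\[
z_n:=\frac{w_{n+1}-w_n}{T_n}=y'^*Fy,\qquad y=T_n^{-1/2}Y_2^*e,\quad y'=T_n^{-1/2}Y_1^*e .
\]
Put $e'=-\tilde e$, so that $e,e'$ is an orthonormal basis at $x$. We have $ty=T_n^{-1/2}O^*\widetilde S_{vx}e$. Self-duality of $\widetilde S$ and $O'=O^\sharp$ give $ty'=T_n^{-1/2}J\,\overline{O^*\widetilde S_{vx}e'}$. So $y,y'$ are admissible, and the main term in \eqref{iso2} is the Gram determinant $\det\Phi_n$.

On $\Omega_n$, given $\mathcal G_n$, the variables $z_n$ and $z_n^2$ have mean zero, $\|z_n\|_8\le Cn^{-1/2}$, and
\begin{equation}\label{var}
\Ex\big[|z_n|^2\mid\mathcal G_n\big]=\frac{3\det\Phi_n}{2n}+O(n^{-5/4}).
\end{equation}
The flux into the new terminal is $T_n\|QFy\|^2$. By \eqref{iso1}, polarization in $e$ and the Borel--Cantelli lemma, a.s.\ $z_n=O(n^{-1/8})$ and
\begin{equation}\label{share}
\Phi_{n+1}=O(n^{-1/8})+\begin{cases}1-\Phi_n/2&\text{if $n+1$ is a turning time},\\ \Phi_n/2&\text{otherwise.}\end{cases}
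\end{equation}

\textbf{Step 2: The decay of the flux.} We have $T_{n+1}/T_n=1-2\Re(\bar w_nz_n)-T_n|z_n|^2$. Therefore, for small $z_n$,
\[
\log\frac{T_{n+1}}{T_n}=-2\Re(\bar w_nz_n)-\Re\big((\bar w_nz_n)^2\big)-|z_n|^2+O(|z_n|^3).
\]
Replace $z_n$ by $z_n\mathbf 1_{\Omega_n}$, which a.s.\ changes finitely many terms, and put $\Sigma_n=\sum_{k<n}\Ex[|z_k|^2\mid\mathcal G_k]$. The series $\sum|z_k|^3$ converges a.s. The martingales $\sum_{k<n}(\bar w_kz_k)^2$ and $\sum_{k<n}|z_k|^2-\Sigma_n$ are bounded in $L^2$. The martingale $\sum_{k<n}\Re(\bar w_kz_k)$ has bracket at most $\Sigma_n$. By Lemma \ref{A:mart}, a.s.
\begin{equation}\label{dich}
\lim T_n>0\ \text{ if }\Sigma_\infty<\infty,\qquad \log T_n\sim-\Sigma_n\ \text{ if }\Sigma_\infty=\infty .
\end{equation}
Put $f_n=\frac12\Tr\Phi_n\in[0,1]$, so that $\det\Phi_n\le f_n^2$.

\textbf{Step 3: The convergent case.} Suppose that $\sum1/n_j<\infty$. By \eqref{share},
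\[
f_{n+1}\le f_n/2+O(n^{-1/8})+\mathbf 1_{\{n+1\text{ is a turning time}\}} .
\]
Dividing by $n+1$ and summing gives $\sum f_n/n<\infty$. So $\Sigma_\infty<\infty$ by \eqref{var}, and $E$ is of type (a). The spectrum in $I$ is therefore purely absolutely continuous.

\textbf{Step 4: The divergent case.} Suppose that $\sum1/n_j=\infty$. By \eqref{share}, $\Phi_{n_j}\ge\frac12-o(1)$. So $\Sigma_\infty=\infty$, and $E$ is not of type (a).

In both cases of \eqref{share} we have $f_{n+1}\le1-f_n/2+o(1)$. Hence $f_n^2+f_{n+1}^2\le\frac54+o(1)$, and \eqref{var} gives
\[
\Sigma_n\le\Big(\frac32\cdot\frac58+o(1)\Big)\log n=\Big(\frac{15}{16}+o(1)\Big)\log n .
\]
By \eqref{dich}, $T_n\ge1/n$ for large $n$. Thus $\sum_jT_{n_j}=\infty$.

Let $n$ be so large that $x$ is at an interior vertex of $\D_n$. Let $\psi_n$ be the restriction of $\psi$ to $\D_n$, and let $\psi_n^\partial$ be its restriction to the edges of $\D_n$ which meet a terminal. Then
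\[
(H_n-E-i\Pi-i\Pi_x)\psi_n=e+\phi,\qquad \phi=\Pi(H_n-E-i)\psi_n ,
\]
and $\|\phi\|\le C\|\psi_n^\partial\|$ because $W$ is bounded. Apply $\Pi G_n^x$ and use $\|\Pi G_n^x\Pi\|\le1$. This gives $T_n\le C\|\psi_n^\partial\|^2$. A vertex is a terminal of $\D_{n_j}$ for at most two values of $j$. Hence $\|\psi\|^2\ge c\sum_{j\ge j_0}T_{n_j}=\infty$.

So $E$ is of type (s), and the spectrum in $I$ is purely singular continuous. This proves (i).

\subsection{Proof of part (ii)}
We show that $\psi\in\ell^2$ a.s., for a.e.\ $E$ with $n_*<\infty$. This suffices by \eqref{types}. Indeed, $n_*$ is always finite for $\beta=1,2$, and $n_*=0$ for large $|E|$ because $\|(W-E-i)^{-1}\|\to0$ uniformly. Constants may now depend on $E$ and on the model.

\textbf{Step 1: The flux after a turning time.} Let $n>n_*$ be a turning time, and let $b$ be the terminal added in step $n-1$. Put $\ell=\tr(1-S_{bb}^*S_{bb})$, where $S$ is the scattering matrix of $\D_n$ with the probe. By unitarity and \eqref{glue}, $\ell$ is the sum of the values of $\hat g$ for the two branches. In each branch $\gamma_R$ is a copy of $g_{n-1}$, and $\gamma_L$ is an independent copy plus $O(1)$. Lemma \ref{small} gives $\Ex\ell^{1/3}\le Ca_{n-1}$.

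In step $n$ the terminal $b$ is kept. After the series connection its reflection block $S'_{bb}$ has conditional mean $S_{bb}$, by \eqref{hol}. The flux from the probe into $b$ is at most $\kappa\tr(1-S_{bb}'^*S'_{bb})$. By Jensen's inequality, its conditional mean is at most $\min(1,\kappa\ell)$.

The flux into the new terminal is at most $\min(1,\kappa\hat g)$, which has mean at most $Ca_n$ by Lemma \ref{small}. By Theorem \ref{th2}(i),
\begin{equation}\label{tiny}
\Ex T_{n_j+1}\le C\exp(-c2^{n_j}).
\end{equation}

\textbf{Step 2: A fractional moment bound.} Let $v$ be a vertex which is not interior to $\D_n$, and apply \eqref{close} to $G^x(z)$ with $\Im z>0$. Let $\widetilde w$ be the analogue of $w$ for $\widetilde G$. Then $4\|\Pi_v\widetilde Ge\|^2\le1-|\widetilde w|^2$. Also \eqref{mart} holds with $\widetilde w$ in place of $w$. By Jensen's inequality,
\[
4\Ex\|\Pi_v\widetilde Ge\|^2\le\Ex\big(1-|w_n(z)|^2\big).
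\]
For a unit vector $y$, the function $f(u)=y^*(1-uV^*\widetilde S_{vv})^{-1}y$ is analytic with positive real part for $|u|\le1$, and $f(0)=1$. Since $|f|^{1/2}\le\sqrt2\,\Re f^{1/2}$, the mean of $|f|^{1/2}$ on the unit circle is at most $\sqrt2$. By polarization and summation over the entries, the mean of $\|(V-\widetilde S_{vv})^{-1}\|^{1/2}$ over $K_v$ is at most $C(\deg v)^2$. The second identity in \eqref{close} and Fatou's lemma now give
\[
\Ex\|\Pi_v\psi\|^{1/2}\le C(\deg v)^2(\Ex T_n)^{1/4}.
\]
We sum this bound, with $n=n_j+1$, over the vertices which are interior to $\D_{n_{j+1}+1}$ but not to $\D_{n_j+1}$. By \eqref{tiny}, the sum is at most $C16^{n_{j+1}}\exp(-c2^{n_j})$. This is summable in $j$ because $n_{j+1}=o(2^{n_j})$. So $\psi\in\ell^2$ a.s., and Theorem \ref{th1} is proved. \qed

\subsection{Proof of Remark \ref{rem2}}
If $n$ is a turning time, both terminals of $\D_{n-1}$ are interior to $\D_{n+1}$, which consists of $16$ copies of $\D_{n-1}$. Take the function which equals $1$ on $\D_{n-1}$, vanishes at all other terminals of these copies and outside $\D_{n+1}$, and is harmonic inside each copy. Its Dirichlet energy is at most $16$. For well separated turning times the gradients have disjoint supports. The average of $k$ such functions then equals $1$ on $\D_0$ and has energy at most $16/k$. Hence $\D_\infty$ is recurrent.

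There are infinitely many disjoint paths $u,v,u'$ with $\deg v=2$ and $\deg u,\deg u'\le8$. Fix $E$ and $\delta>0$. With probability bounded below, $\|K_u^{-1}\|$ and $\|K_{u'}^{-1}\|$ are at most $\delta$, and $\Pi_vH\Pi_v$ has a unit eigenvector $\phi$ with eigenvalue within $\delta$ of $E$. Then $H-E$ maps $\phi-K_u^{-1}\Pi_uH\phi-K_{u'}^{-1}\Pi_{u'}H\phi$ to a vector of norm $O(\delta)$. By independence this a.s.\ happens for some path. So the spectrum a.s.\ contains every rational $E$. \qed

\section{Appendix}

We collect the published results used above.

\begin{lemma}[Section 4.4 in \cite{HJ}]\label{A:svd}
Every complex square matrix equals $OrO'$, with $O,O'$ unitary and $r\ge0$ diagonal. If $\beta=1$ or $4$ and the matrix is self-dual, one can take $O'=O^\sharp$ and $r=r^\sharp$.
\end{lemma}

\begin{lemma}[\cite{KS,Na}; Theorem 1.1 and Corollary 1.2 in \cite{DHLM}]\label{A:sine}
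Let $e^{i\theta_j}$, $\theta_j\in(-\pi,\pi]$, be the $d$ eigenvalues of a circular matrix, each pair being counted once if $\beta=4$. As $d\to\infty$, the points $x_j=d\theta_j/2\pi$ converge in law to the $\mathrm{Sine}_\beta$ process of intensity one. Given this process outside a bounded interval, the number of points inside is determined, and their law is equivalent to Lebesgue measure.
\end{lemma}

\begin{lemma}[\cite{SW}; Chapters 11 and 12 in \cite{Si}]\label{A:SW}
Let $\mu$ be a probability measure on $\mathbb R$ with Stieltjes transform $s$, and let $\mu_k$, $k\in\mathbb R$, have Stieltjes transform $s/(1+ks)$. Say that $E$ is of type \textup{(a)} if $0<\Im s(E+i0)<\infty$, of type \textup{(p)} if $\int(y-E)^{-2}d\mu(y)<\infty$, and of type \textup{(s)} otherwise. For each $k$, the types for $\mu$ and $\mu_k$ agree at a.e.\ $E$. If a.e.\ $E$ in an interval $I$ is of type \textup{(a)}, respectively \textup{(p)} or \textup{(s)}, then for a.e.\ $k$ the restriction of $\mu_k$ to $I$ is absolutely continuous, respectively pure point or singular continuous.
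\end{lemma}

\begin{lemma}[Sections 12.13 and 12.14 in \cite{Wi}]\label{A:mart}
A square integrable martingale $M_n$ converges a.s.\ on the event $\langle M\rangle_\infty<\infty$, and $M_n=o(\langle M\rangle_n)$ a.s.\ on the complement.
\end{lemma}

\begin{lemma}[Theorem 1.2 in \cite{YBH}]\label{A:sc}
For each $n$, let $(x_{jk})$ be a quaternion Hermitian matrix of order $n$ with independent centred entries on and above the diagonal. Suppose that $\Ex|x_{jk}|^2=1$ for $j\ne k$, that $\Ex|x_{jj}|^2$ is uniformly bounded, and that $n^{-2}\sum_{j,k}\Ex|x_{jk}|^2\mathbf 1_{|x_{jk}|\ge\eta\sqrt n}\to0$ for every $\eta>0$. Then the empirical spectral distribution of the Wigner matrix $n^{-1/2}(x_{jk})$ converges a.s.\ to the semicircular law of variance one.
\end{lemma}

\end{document}
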